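# HOW MUCH SEPARATION DO LOGCONCAVE MIXTURES NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separation between means that is needed to learn an equally weighted mixture of $k$ logconcave distributions in $\mathbb R^n$. Separation is measured in units of $\sigma_i+\sigma_j$, where $\sigma_i^2$ is the largest variance of the $i$th component. For $n\ge k$, the threshold for recovering every component is $(1+o(1))\ln k$. In general dimension it is of order $\min\{n,\ln k\}$. The threshold for recovering most components is of order $\sqrt{\ln k\cdot\ln(1+\min\{n,k\}/\ln k)}$, which can be quadratically smaller. Each lower bound is given by separated mixtures with different means and *exactly the same density*, so it holds for any number of samples. The matching upper bounds use polynomially many samples, with no bound on running time.

**Key words.** logconcave distributions, mixture models, identifiability, lower bounds

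**AMS subject classifications.** 62H30, 68Q32, 52A23

## 1. Introduction

A mixture is a distribution $F=\sum_{i=1}^k w_iF_i$ on $\mathbb R^n$ whose components $F_i$ are unknown. Given samples from $F$, one wants to (a) tell which component produced each point and (b) estimate the means and covariance matrices of the components. Let $\mu_i$ be the mean of $F_i$ and $\sigma_i^2$ its largest variance in any direction. The mixture is *$\Delta$-separated* if
$$|\mu_i-\mu_j|\ge\Delta(\sigma_i+\sigma_j)\qquad\text{for all } i\ne j.$$

Kannan, Salmasian, and Vempala [10] solved both problems for arbitrary logconcave components by spectral projection. With weights at least $\varepsilon$, they need $\Delta$ to be $k^{3/2}/\varepsilon^2$ times logarithmic factors. In this paper we ask how far $\Delta$ can be lowered by any method at all. We take equal weights, the case in which their hypothesis is weakest.

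A finite mixture of Gaussians is determined by its density, so for Gaussians separation only saves time and samples. Logconcave components can trade mass and remain logconcave. For them, separation is needed to make the problem well posed.

### 1.1. Earlier work

The dependence on $k$ in [10] was improved by Achlioptas and McSherry [1]. For equal weights, $\Delta=O(\sqrt k)$ is now known to suffice in polynomial time, even without logconcavity [6]. Sum-of-squares methods [9, 11] go below $\sqrt k$. With the moment certificates of Storozhenko [16], they handle logconcave components at distance $O(\log k)\max_i\sigma_i$ in quasipolynomial time. There is evidence that this running time is necessary [7].

Less is known about the statistical limit. Regev and Vijayaraghavan [15] showed that, for spherical Gaussians in high dimension, $\sqrt{\log k}$ is the order of separation at which polynomially many samples begin to suffice. Li and Liu [13] remark that exponential tails make separation $\Omega(\log k)$ necessary for clustering. Their remark does not address the constant, the role of the dimension, or whether the density determines the means. For two components, it has been observed that a mixture can itself be logconcave and that this obstructs recovery [4]. Boedihardjo and Xie [2] study when this happens.

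### 1.2. New results

Our main result is that, for $n\ge k$, the separation needed to recover all components is
$$\Delta=(1+o(1))\ln k .$$
Below this value there are two mixtures with the same density that disagree about the position of one component (Theorem 1). Above it, polynomially many samples determine every mean and covariance matrix approximately (Theorem 7(a)).

In the example, one component moves and the tails of the other $k-1$ absorb the change. To reach the constant 1, the exchange has to take place in the tails of both parties, although it displaces almost all of the moving component. This is possible because a typical point of a product of exponential distributions lies far out in *some* coordinate. For the converse, small overlap within each mixture is not enough, since two mixtures might divide space in unrelated ways. We exclude this by counting paths of length two in the graph of their overlaps.

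In lower dimension there are two different thresholds. Recovering every component requires $\Delta$ of order $\min\{n,\ln k\}$. Recovering most components, or classifying most points, requires $\Delta$ of order
$$\psi(n,k)=\sqrt{\ln k\cdot\ln\Big(1+\frac{\min\{n,k\}}{\ln k}\Big)} .$$
See Theorems 2, 3, and 7(b), (c). When $n$ is about $\ln k$, the two thresholds are of order $n$ and $\sqrt n$. For $\ln^2k\le n\le k$, the second is of order $\sqrt{\ln k\,\ln n}$. Thus the separation really must grow with $\log n$, until $n$ reaches a power of $k$.

**Table 1.** *Comparison, for equal weights.*

| Source | Separation | Components | Conclusion |
|---|---|---|---|
| [10] | $k^{7/2}$ times logarithms | logconcave | suffices, polynomial time |
| [6] | $O(\sqrt k)$ | bounded covariance | suffices, polynomial time |
| [11, 16] | $O(\log k)$, in units of $\max\sigma_i$ | logconcave | suffices, quasipolynomial time |
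| [15] | $\Theta(\sqrt{\log k})$ | spherical Gaussian | threshold for polynomial sample size |
| This paper | $(1+o(1))\ln k$ | logconcave, $n\ge k$ | threshold for all components |
| This paper | $\Theta(\min\{n,\ln k\})$ | logconcave | threshold for all components |
| This paper | $\Theta(\psi(n,k))$ | logconcave | threshold for most components |

### 1.3. Notation

All distributions have densities, and we use one symbol for both. We assume $k\ge2$. Let $\mathcal M(n,k,\Delta)$ be the set of $\Delta$-separated mixtures of $k$ logconcave distributions in $\mathbb R^n$ with weights $1/k$. A distribution $P$ has mean $\mu_P$, covariance matrix $A_P$, and $\sigma_P^2=\|A_P\|$ (spectral norm). The letters $c,C$ denote positive absolute constants that may change from line to line.

A list of points *locates $F_i$ within $\rho$* if it contains a point at distance less than $\rho\sigma_i$ from $\mu_i$. A mixture $G$ *$\eta$-recovers* $F_i$ if it has a component $P$ with
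$$|\mu_P-\mu_i|\le\eta\sigma_i\quad\text{and}\quad\|A_P-A_{F_i}\|\le\eta\sigma_i^2 .$$

## 2. Mixtures with the same density

This section contains the lower bounds.

**Theorem 1.** *Let $0<\eta<1/2$ and $n\ge k\ge k_0(\eta)$. There are two mixtures in $\mathcal M(n,k,(1-\eta)\ln k)$ with the same density such that no list of $k$ points locates every component of both within $\frac15\sqrt{\eta\ln k}$.*

**Theorem 2.** *Let $\min\{n,\ln k\}\ge C$ and $\Delta=c\min\{n,\ln k\}$. There are two mixtures in $\mathcal M(n,k,\Delta)$ with the same density such that no list of $k$ points locates every component of both within $\Delta$.*

In either case, any estimator of the $k$ means fails with probability at least $1/2$ on one of the two mixtures, even if it is given the density.

**Theorem 3.** *Let $\min\{n,k\}\ge C$ and $\Delta=c\,\psi(n,k)$. There is a finite family of mixtures in $\mathcal M(n,k,\Delta)$, all with the same density, with the following properties.*

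(a) *On average over the family, any list of $k$ points locates at most $k/100$ components within $\Delta$.*

(b) *For each mixture in the family, every classifier labels a random point correctly with probability at most $1/100$.*

We may build the examples in fewer than $n$ dimensions and append independent standard normal coordinates.

### 2.1. Preliminaries

**Lemma 4.** *Let $X$ have a logconcave density $f$ on $\mathbb R$ with mean $\mu$ and variance $s^2$. Then*

(a) $f\le1/s$;

(b) $\Pr(|X-\mu|\ge ts)\le e^{1-t}$ *for all $t$;*

(c) $f(x)\le e^{4-t}/s$ *when $|x-\mu|=ts$.*

*Proof.* Parts (a) and (b) are from [14]; see also [10, Lemmas 6 and 7]. For $t<4$, (c) follows from (a). Let $t\ge4$. By Chebyshev's inequality, $f(y)\ge3/(16s)$ for some $y$ within $2s$ of $\mu$. Between $y$ and $x$ we have $f\ge\min\{f(x),f(y)\}$. The part of this interval within $s$ of $x$ has mass at most $e^{2-t}<3/16$. Hence $f(x)\le e^{2-t}/s$. ∎

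**Lemma 5.** *Let $P,Q$ be logconcave, with $|P(H)-Q(H)|\le\beta\le1/8$ for every halfspace $H$. Then*
$$|\mu_P-\mu_Q|\le C\sqrt\beta\,\sigma_Q,\qquad \|A_P-A_Q\|\le C\sqrt\beta\,\sigma_Q^2,\qquad |\sigma_P-\sigma_Q|\le C\sqrt\beta\,\sigma_Q .$$

*Proof.* Project onto a line; the marginals are logconcave. Suppose that of $Q$ has mean $0$ and variance $s^2$, and that of $P$ has mean $m'$ and variance $s'^2$. Chebyshev's inequality gives $P([-2s,2s])\ge 3/4-2\beta\ge1/2$. So $s'\le8s$ by Lemma 4(a). This interval must meet $[m'-2s',m'+2s']$, so $|m'|\le18s$.

By Lemma 4(b), the two distribution functions differ at $t$ by at most
$$\min\{\beta,e^{4-|t|/(8s)}\}\le\sqrt\beta\,e^{2-|t|/(16s)}.$$
Integrating against $1$ and $2|t|$ shows that the first moments differ by at most $C\sqrt\beta s$ and the second moments by at most $C\sqrt\beta s^2$. This proves the first two claims, and the second implies the third. ∎

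### 2.2. Proof of Theorem 1

Put
$$\gamma=\eta/5,\qquad L=(1-4\gamma)\ln k,\qquad D=2L,\qquad b=\sqrt{\gamma\ln k}.$$
Asymptotic notation refers to $k\to\infty$ with $\eta$ fixed. Let $p$ be the density on $[0,D]$ proportional to $\exp(-y+y(D-y)/D^3)$. Then $p(y)=(1+o(1))e^{-y}$ uniformly, so its mean and variance are $1+o(1)$. Also
$$(-\ln p)''=2/D^3\quad\text{and}\quad p(D-y)=e^{2(y-L)}p(y).$$

Use coordinates $x_0,\dots,x_{k-1}$. Let $Q$ be the product distribution in which $x_0$ is standard normal conditioned on $|x_0|\le2b$ and the other coordinates have density $p$. All our distributions are supported on this box. For $1\le j<k$, put $\ell_j=e^{2(x_j-L)}$ and $Q_j=\ell_jQ$. Thus $Q_j$ is $Q$ with the $j$th coordinate reflected.

*A convex switch.* Let $s(y)=\ln(1+e^{2(y-L)})$. Substituting $z=y-L$ shows that $\mathsf E_ps$ and $\mathsf E_ps^2$ are both of order $e^{-L}$. Define
$$\lambda=(k-1)\mathsf E_ps=\Theta(k^{4\gamma}),\qquad \phi(x)=\frac1\lambda\sum_{j=1}^{k-1}s(x_j).$$
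Under $Q$, the function $\phi$ has mean $1$ and variance $O(k^{-4\gamma})$. Since $0\le s'\le2\min\{1,s\}$ and $0\le s''\le1$, for large $k$ we have
$$|\nabla\phi|^2\le\phi,\qquad 0\preceq\nabla^2\phi\preceq I. \tag{1}$$

*The moving component.* Define
$$H_\pm=Z^{-1}\,Q\,\exp\big(\pm bx_0\phi-\tfrac12b^2\phi^2-3b^2\phi\big).$$
By symmetry in $x_0$, the same constant $Z$ normalizes both. Up to a constant, $-\ln H_\pm$ is the convex function $-\sum_j\ln p(x_j)$ plus $\frac12(x_0\mp b\phi)^2+3b^2\phi$. The Hessian of the latter is a positive semidefinite matrix of rank one plus
$$(3b^2\mp bx_0+b^2\phi)\nabla^2\phi\succeq0 .$$
So $H_\pm$ is logconcave.

The function $e^{3b^2}ZH_\pm$ equals $1+o(1)$ times
$$e^{-3b^2(\phi-1)}\cdot\frac{e^{-(x_0\mp b\phi)^2/2}}{\sqrt{2\pi}}\,\mathbf 1_{|x_0|\le2b}\cdot\prod_{j\ge1}p(x_j).$$
By Chebyshev's inequality, the region $|\phi-1|>b^{-3}$ contributes at most $e^{3b^2}O(b^6k^{-4\gamma})=o(1)$ to its integral. Outside this region the first factor is $1+o(1)$, and the second is within $o(1)$ of the density $N(\pm b,1)$ in $L^1(dx_0)$. Therefore $Z=(1+o(1))k^{-3\gamma}$, and $H_\pm$ is within $o(1)$ of $N(\pm b,1)\otimes p^{\otimes(k-1)}$ in total variation.

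*Absorbing the difference.* We have $H_+-H_-=Q\,\phi\,\Psi(x_0,\phi)$, where
$$\Psi(x_0,\phi)=\frac{bx_0}{Z}\int_{-1}^1\exp\big(tbx_0\phi-\tfrac12b^2\phi^2-3b^2\phi\big)\,dt .$$
Expanding the factor $\phi$ as a sum gives
$$H_+-H_-=\sum_{j=1}^{k-1}Q_jh_j,\qquad h_j=\frac1\lambda\cdot\frac{s(x_j)}{\ell_j}\cdot\Psi(x_0,\phi(x)). \tag{2}$$

The factor $s(x_j)/\ell_j=\int_0^1(1+t\ell_j)^{-1}dt$ and its first two derivatives in $x_j$ are bounded by an absolute constant. The exponent in $\Psi$ is at most $-b^2\phi\le-\phi$. So $\Psi$ and its partial derivatives of order at most two are bounded by $Ck^{3\gamma}b^6(1+\phi)^2e^{-\phi}$. By (1) and the chain rule, throughout the box,
$$|h_j|,\ |\nabla h_j|,\ \|\nabla^2h_j\|\ \le\ Cb^6k^{-\gamma}=o(D^{-3}).$$

Put $F_j^\pm=Q_j(1\mp h_j/2)$. The Hessian of $-\ln Q_j$ is at least $2D^{-3}I$, so $F_j^\pm$ is logconcave. It has integral 1, because $h_j$ is odd in $x_0$ and $Q_j$ is even. It is within $o(1)$ of $Q_j$ in total variation. By (2),
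$$H_++\sum_jF_j^+=H_-+\sum_jF_j^- .$$
Dividing by $k$ gives two mixtures with the same density.

*Separation.* Move the origin to $\mu_Q$, and let $e_0,\dots,e_{k-1}$ be the coordinate vectors. By Lemma 5, every component has $\sigma=1+o(1)$. Up to errors of length $o(1)$, the mean of $H_\pm$ is $\pm be_0$ and the mean of $F_j^\pm$ is $(D-2)e_j$. So both mixtures have separation at least
$$\frac{D-3}{2+o(1)}\ge(1-\eta)\ln k.$$
The $k+1$ points $\pm be_0$ and $(D-2)e_j$ are at mutual distance at least $2b$. Hence $k$ points cannot locate all components of both mixtures within $b/2\ge\frac15\sqrt{\eta\ln k}$. ∎

### 2.3. Proof of Theorem 2

Let $D=\min\{n,\ln k\}/10$ and $K=\lceil e^{4D}\rceil\le\min\{2^{n-1},k-1\}$. Fix a unit vector $u$. By comparing volumes, we can choose $a_1,\dots,a_K\in u^\perp$ of length at most $D$ and at mutual distance at least $D/2$.

Let $H_\pm=N(\pm Du,I)$. Choose a two-dimensional subspace $\Pi_j$ containing $u$ and $a_j$. Let $Q_j$ be the product of a standard normal distribution on $\Pi_j^\perp$ and the density on $\Pi_j$ proportional to $e^{-V}$, where $V(y)=\sqrt{1+|y-a_j|^2}$. Put
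$$F_j^\pm=(1-1/K)\,Q_j+H_\mp/K .$$
Then $H_\pm+\sum_jF_j^\pm$ does not depend on the sign.

It suffices to check logconcavity of $F_j^\pm$ on $\Pi_j$, since its two terms share their factor on $\Pi_j^\perp$. On $\Pi_j$ the density is proportional to $e^{-V}+\rho e^{-W}$, where $\rho\le C/K$, $W=t^2/2$, and $t=|y\pm Du|$. The Hessian of its negative logarithm is
$$(1-w)\nabla^2V+wI-w(1-w)(\nabla V-\nabla W)(\nabla V-\nabla W)^T,$$
where $w=\rho e^{-W}/(e^{-V}+\rho e^{-W})\le\rho e^{V-W}$. We have $\nabla^2V\succeq V^{-3}I$, $|\nabla V-\nabla W|\le1+t$, and $V\le1+2D+t$. The Hessian is therefore positive semidefinite, because for large $D$
$$\rho\,e^{V-W}(1+t)^2V^3\le CD^3e^{2D}/K\le1 .$$

The mean of $F_j^\pm$ is within $2D/K$ of $a_j$, and its largest variance is at most $C$. Add the same $k-1-K$ distant standard Gaussians to both mixtures. Both are then $cD$-separated. Together their means approximate $k+1$ points at mutual distance at least $D/2$, and the theorem follows as before. ∎

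### 2.4. Proof of Theorem 3

Here the mixture is built from a single logconcave density, which is the obstruction considered for two components in [2, 4]. We cut this density into many separated pieces by using the next lemma twice.

**Lemma 6.** *Let $\nu$ be logconcave, and let $\ell_1,\dots,\ell_K$ be positive functions with $\int\ell_a\,d\nu=1$. Suppose that each $\ln(\ell_b/\ell_a)$ is affine, and that a group of isometries preserving $\nu$ permutes the $\ell_a$ transitively. Let $Z$ be their average. Then the $P_a=\ell_a\nu/Z$ are logconcave distributions with average $\nu$, and $P_a$ is within $\frac12\sqrt{\operatorname{Var}_\nu Z}$ of $\ell_a\nu$ in total variation.*

*Proof.* We have $P_a=K\nu/\sum_b(\ell_b/\ell_a)$, and the logarithm of the denominator is convex. The $P_a$ average to $\nu$ and have equal masses by symmetry. Likewise $\int|\ell_a/Z-\ell_a|\,d\nu$ does not depend on $a$, so it equals its average $\int|1-Z|\,d\nu$. ∎

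*One block.* Let $q\ge q_0$ be a prime, where $q_0$ is a large absolute constant, and let $L=\frac14\ln q$. Let $\nu_1$ be the product of $q$ densities proportional to $e^{-y}$ on $[0,L]$, with coordinates indexed by $\mathbb F_q$. Each factor has mean and variance at most 1.

Put $\ell_j=e^{2x_j-L}$, so that $\ell_j\nu_1$ is $\nu_1$ with the $j$th coordinate reflected. The $\ell_j$ are independent and take values in $[e^{-L},e^L]$. So their average $Z_1$ has variance at most $e^L/q$. Let $g_j=\ell_j/Z_1$. These functions average to 1, and $g_j\le\sqrt q$. Apply Lemma 6, with cyclic shifts of the coordinates, and then Lemma 5. The distributions $g_j\nu_1$ are logconcave, have $\sigma\le2$, and have means at mutual distance at least $\sqrt2(L-2)-2\ge L$.

*Many blocks.* Let $r\ge1$ and $\nu=\nu_1^{\otimes8r}$. For a word $a\in\mathbb F_q^{8r}$, let $g_a=\prod_ig_{a_i}$, with one factor for each block. Then $g_a\le q^{4r}$, and $g_a\nu$ is a logconcave product distribution with $\sigma\le2$. Words that differ in more than $r$ places give means at distance at least $\sqrt rL$. The group $\mathbb F_q^{8r}$ acts by cyclic shifts within blocks. It preserves $\nu$ and translates the index of $g_a$.

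We choose the words by combining the Gilbert–Varshamov argument with a second-moment form of soft covering [17]. Take a uniformly random linear map $E:\mathbb F_q^{6r}\to\mathbb F_q^{8r}$. The probability that some nonzero vector has an image with at most $r$ nonzero entries is at most $q^{6r}2^{8r}q^{-7r}<1/2$.

Fix a subspace $Y\subset\mathbb F_q^{6r}$ of size $K=q^{5r}$, and let $Z=K^{-1}\sum_{y\in Y}g_{Ey}$. By symmetry,
$$\int Z^2\,d\nu=\frac1K\sum_{y\in Y}\int g_0\,g_{Ey}\,d\nu .$$
The term $y=0$ is at most $q^{4r}$. Every other term has expectation 1, since $Ey$ is uniform. So $\mathsf E\operatorname{Var}_\nu Z\le q^{-r}$. By Markov's inequality, we can fix an injective $E$ whose image has minimum distance greater than $r$ and for which $\operatorname{Var}_\nu Z\le2q^{-r}$.

Apply Lemma 6 to each of the $q^r$ cosets of $E(Y)$ in the image of $E$. By symmetry the variance bound holds for each coset. This writes $\nu$ in $q^r$ ways as an equal mixture of $K$ logconcave distributions. By Lemma 5 they have $\sigma\le4$, and all $q^rK$ means are at mutual distance at least $\sqrt rL-4\ge\sqrt rL/2$. For any $\Delta\le\sqrt rL/16$, each mixture is $\Delta$-separated, and a point locates at most one of the $q^rK$ components within $\Delta$.

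In each mixture, the conditional probability of label $a$ at $x$ is $g_a(x)/(KZ(x))$, where $Z$ is the average over that coset. This is at most $2q^{-r}$ where $Z\ge1/2$. Also $\nu(Z<1/2)\le8q^{-r}$. So no classifier has accuracy above $10q^{-r}$.

*Parameters.* Let $d=\min\{n,k\}$ and $y=d/\ln k$. Choose a prime $q$ between $\max\{q_0,y^{1/20}\}$ and twice this number, and set
$$r=\Big\lfloor\min\Big\{\frac{\ln k}{8\ln q},\frac d{8q}\Big\}\Big\rfloor .$$
For large $d$ we have $r\ge1$. The dimension is $8rq\le n$, and $K\le k^{5/8}$. Both $\ln q$ and $y/q$ are at least $c\ln(1+y)$, so
$$rL^2\ge c\ln k\cdot\min\{\ln q,\ y/q\}\ge c\,\psi(n,k)^2 .$$

To obtain exactly $k$ components, take $\lfloor k/K\rfloor$ distant translates of the mixture and add fewer than $K$ distant Gaussians. Use the same translations and Gaussians for every coset. A list of $k$ points then locates on average at most $kq^{-r}+K\le k/100$ components. Every classifier has accuracy at most $10q^{-r}+K/k\le1/100$. ∎

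## 3. A minimum-distance estimator

We now show that the three examples are extremal. The estimator is of a standard kind [5], and the work lies in proving that any separated mixture which fits the data has the right components.

Let $\mathcal T$ be the class of intersections of at most $10k^2$ halfspaces and Euclidean balls. Given $0<\eta<1/2$, put $\theta=c\eta^2$ with $c$ sufficiently small.

> **Estimator.**
>
> 1. Find $G\in\mathcal M(n,k,\Delta)$ such that, for every $A\in\mathcal T$, $G(A)$ is within $\theta/(2k^3)$ of the fraction of sample points in $A$.
> 2. Output the means and covariance matrices of the components of $G$.
> 3. Assign a point $x$ to the component $P$ of $G$ if $(x-\mu_P)\cdot u<\Delta\sigma_P$ for every unit vector $u$ pointing from $\mu_P$ to another mean of $G$.

By separation, step 3 assigns each point at most once. To make step 1 a measurable rule, take the first suitable member of a fixed countable subfamily that is dense in total variation.

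**Theorem 7.** *Let $F\in\mathcal M(n,k,\Delta)$ and $0<\delta<1$. Given $N\ge Cnk^8\eta^{-4}\ln(k/\delta)$ samples, with probability at least $1-\delta$ the estimator finds a mixture $G$ with the following properties.*

(a) *If $k\ge k_0(\eta)$ and $\Delta\ge(1+\eta)\ln k$, then $G$ $\eta$-recovers every component.*

(b) *If $\Delta\ge C\min\{n,\ln k\}\ln(1/\eta)$, then $G$ $\eta$-recovers every component.*

(c) *If $\Delta\ge C\psi(n,k)\ln(1/\eta)$, then $G$ $\eta$-recovers at least $(1-\eta)k$ components. Moreover, up to a renaming of labels, step 3 classifies a new point from $F$ correctly with probability at least $1-\eta$.*

## 4. Analysis

The class $\mathcal T$ has VC-dimension $O(nk^2\ln k)$. By the uniform convergence theorem [5], with probability at least $1-\delta$ all its empirical frequencies are within $\theta/(4k^3)$ of their probabilities. Step 1 then succeeds, and
$$|kF(A)-kG(A)|\le\theta/k^2\qquad\text{for all }A\in\mathcal T. \tag{3}$$
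The rest of the argument is deterministic.

Index the $2k$ components of $F$ and $G$ by *vertices* $v$, which fall into an $F$-side and a $G$-side. Write $P_v,\mu_v,\sigma_v$ for the component at $v$ and its parameters. When $\mu_v\ne\mu_w$, let $u_{vw}$ be the unit vector pointing from $\mu_v$ to $\mu_w$.

### 4.1. Proof of Theorem 7(a)

We use only (3) and separation, so we may assume $\Delta=(1+\eta)\ln k$. Put $R=(1+\eta/2)\ln k$ and $\xi=2ke^{1-R}=o(1)$. Here $o(1)$ refers to $k\to\infty$ with $\eta$ fixed, uniformly in everything else. Define cells
$$K_v=\{x:\ (x-\mu_v)\cdot u_{vw}<R\sigma_v\ \text{ for all } w \text{ with }\mu_w\ne\mu_v\}.$$

Call $v$ and $w$ *far* if $|\mu_v-\mu_w|\ge R(\sigma_v+\sigma_w)$. In that case every $x\in K_v$ has $(x-\mu_w)\cdot u_{wv}>R\sigma_w$, so $K_v$ and $K_w$ are disjoint. Lemma 4(b) gives
$$P_v(K_v)\ge1-\xi,\qquad\sum_{w\text{ far from }v}P_w(K_v)\le\xi. \tag{4}$$
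Distinct vertices on the same side are far.

Call vertices on opposite sides *partners* if their distributions differ by at most $8\theta$ on every halfspace. By Lemma 5, partners $v,w$ satisfy
$$|\mu_v-\mu_w|\le\tfrac\eta8\sigma_v,\qquad|\sigma_v-\sigma_w|\le\tfrac\eta8\sigma_v,\qquad\|A_{P_v}-A_{P_w}\|\le\eta\sigma_v^2,$$
and the same with $v,w$ exchanged. So a vertex has at most one partner, and it suffices to show that every vertex has one.

Let $U$ be the set of vertices without partners. It has the same number $m$ of vertices on each side. Suppose that $m\ge1$.

Every $v\in U$ is far from every $w\notin U$. If they are on opposite sides, this follows by comparing $v$ with the partner of $w$:
$$|\mu_v-\mu_w|\ge\Delta\big(\sigma_v+(1-\tfrac\eta8)\sigma_w\big)-\tfrac\eta8\sigma_w\ge R(\sigma_v+\sigma_w).$$

*Step 1: the overlap graph.* Let $M=kF$. Join $v,w\in U$ on opposite sides by an edge of weight
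$$\pi_{vw}=M(Q_{vw}),\qquad\text{where } Q_{vw}=K_v\cap K_w .$$
The sets $Q_{vw}$ are disjoint. By (3) and (4), the total weight at any vertex is at most 2.

Let $A$ be the union of the $m$ cells on the $G$-side of $U$. By (3) and (4), $M(A)\ge m(1-\xi-\theta/k^2)$. The components of $F$ outside $U$ contribute at most $m\xi$ to $M(A)$. A component $v\in U$ of $F$ contributes at most $\xi+\sum_w\pi_{vw}$. So the total weight of the edges is at least $(1-o(1))m$.

We now delete two kinds of edges. First delete those of weight less than $2/k^2$. Then delete $vw$ if, for one of its ends, the other components on that end's side give $Q_{vw}$ total mass more than $\theta\pi_{vw}/2$. By (4), the deleted weight is at most $2m^2/k^2+4m\xi/\theta=o(m)$. By (3), every remaining edge satisfies
$$|P_z(Q_{vw}\cap S)-M(Q_{vw}\cap S)|\le\theta\pi_{vw},\qquad z\in\{v,w\}, \tag{5}$$
whenever $S$ is a halfspace, a slab, or $\mathbb R^n$. From now on we consider only these edges.

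*Step 2: positions of the overlaps.* For a unit vector $u$, let $\operatorname{med}_{vw}(u)$ be the median of $x\cdot u$ under $M$ restricted to $Q_{vw}$. If there is an interval of medians we take its midpoint, so that this is an odd function of $u$.

By (5), a halfspace containing half of the $M$-mass of $Q_{vw}$ contains $P_v$-mass at least $\pi_{vw}/3$ from $Q_{vw}$. Lemma 4(b) therefore gives, for all $v$, $u$, and $t$,
$$\sum\big\{\pi_{vw}:\ \operatorname{med}_{vw}(u)-\mu_v\cdot u\ge t\sigma_v\big\}\le e^{3-t}. \tag{6}$$
Applied to a single edge and to $\pm u$, this yields
$$|\operatorname{med}_{vw}(u)-\mu_v\cdot u|\le\sigma_v(3-\ln\pi_{vw}). \tag{7}$$

*Step 3: counting forks.* Order $U$ by increasing $\sigma_v$, breaking ties arbitrarily. A *fork* is a path $(w,v,w')$ in which $w\ne w'$ and both come after $v$. Its weight is $\pi_{vw}\pi_{vw'}$. Put
$$T(w,v,w')=\big(\operatorname{med}_{vw}(u_{ww'})-\mu_w\cdot u_{ww'}\big)/\sigma_w .$$
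With $u=u_{ww'}$ we have
$$|\mu_w-\mu_{w'}|=\sigma_wT(w,v,w')+\big(\operatorname{med}_{vw'}(u)-\operatorname{med}_{vw}(u)\big)+\sigma_{w'}T(w',v,w).$$
By (7) at $v$, and since $\sigma_v\le\min\{\sigma_w,\sigma_{w'}\}$, the middle term is at most
$$\sigma_w(3-\ln\pi_{vw'})+\sigma_{w'}(3-\ln\pi_{vw}).$$
The left-hand side is at least $\Delta(\sigma_w+\sigma_{w'})$. So either the fork or its reversal satisfies
$$\pi_{vw'}\le\exp\big(T(w,v,w')+3-\Delta\big). \tag{8}$$

Fix $w$ and $w'$. By (6) at $w$, the edges $vw$ for which the right-hand side of (8) is at least $y$ have total weight at most $e^{6-\Delta}/y$. Also $\pi_{vw'}\le2$. Hence the forks from $w$ to $w'$ that satisfy (8) have total weight at most
$$\int_0^2\min\{2,\ e^{6-\Delta}/y\}\,dy\le C\Delta e^{-\Delta}.$$
There are at most $2mk$ pairs $(w,w')$. So all forks together have weight at most $Cmk\Delta e^{-\Delta}=o(m)$.

*Step 4: finding partners.* Let $p_v$ be the total weight of the edges from $v$ to later vertices. Let $h_v$ be the largest of these weights, or 0 if there are none. The forks centered at $v$ have weight at least $p_v(p_v-h_v)\ge(p_v-h_v)^2$. By Step 3 and the Cauchy–Schwarz inequality, $\sum_v(p_v-h_v)=o(m)$. Together with Step 1, this gives
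$$\sum_{v\in U}h_v\ge(1-o(1))m. \tag{9}$$

Call an edge *heavy* if its weight is at least $\theta$. We claim that no two heavy edges share a vertex. Let $vw$ be heavy, let $u$ be a direction of largest variance for $P_v$, and let $S$ be the slab $|(x-\mu_w)\cdot u|\le2\sigma_w/\sqrt\theta$. Its complement has $P_w$-mass at most $\theta/4\le\pi_{vw}/4$. Three uses of (5), followed by Lemma 4(a), give
$$\frac\theta2\le\Big(\frac34-3\theta\Big)\pi_{vw}\le P_v(S)\le\frac{4\sigma_w}{\sqrt\theta\,\sigma_v}.$$
Thus $\sigma_v\le8\theta^{-3/2}\sigma_w$. By (7) at both ends, $|\mu_v-\mu_w|\le C(\theta)\sigma_w$, where $C(\theta)$ depends only on $\theta$. A second heavy edge $vw'$ would give $|\mu_w-\mu_{w'}|\le C(\theta)(\sigma_w+\sigma_{w'})$. For large $k$ this contradicts separation, which proves the claim.

So there are at most $m$ heavy edges. The nonzero $h_v$ are weights of distinct edges, and hence $\sum_vh_v\le2m\theta+m\max\pi_{vw}$. By (9), some edge has $\pi_{vw}\ge1-3\theta$.

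By (5), both $P_v$ and $P_w$ give $Q_{vw}$ mass at least $1-4\theta$. On any halfspace they therefore differ by at most $2\theta\pi_{vw}+4\theta\le8\theta$. So $v$ and $w$ are partners, contrary to the definition of $U$. ∎

### 4.2. A local matching lemma

For parts (b) and (c) we can afford constant factors, and a simpler argument suffices. Put $R=\Delta/11$. Let $\|\cdot\|$ be either the Euclidean norm or the seminorm
$$\|x\|_*=\max_{v,w}|x\cdot u_{vw}| .$$
Both give the same distances between the $2k$ means. Let $B_v$ and $B_v^+$ be the $\|\cdot\|$-balls about $\mu_v$ of radii $R\sigma_v$ and $5R\sigma_v$. The balls $B_v^+$ on one side are disjoint.

For $v$ on the $F$-side, call a vertex $w$ on the $G$-side *near* $v$ if $|\mu_v-\mu_w|\le2R(\sigma_v+\sigma_w)$. Define the foreign mass at $v$ by
$$f_v=\sum_{\substack{v'\ne v\\ F\text{-side}}}P_{v'}(B_v^+)+\sum_{\substack{w\text{ not near }v\\ G\text{-side}}}P_w(B_v).$$
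As $v$ varies, each component is counted on disjoint sets lying outside its own ball. Therefore
$$\sum_vf_v\le\sum_{\text{all }z}\big(1-P_z(B_z)\big). \tag{10}$$

**Lemma 8.** *Suppose $P_z(B_z)\ge1-\theta^2$ for every vertex $z$, and let $f_v\le\theta$. Then exactly one $w$ is near $v$. The distributions $P_v$ and $P_w$ differ by at most $3\theta$ on halfspaces, and $P_v(B_w)\ge1-4\theta$. In particular, $G$ $\eta$-recovers $P_v$.*

*Proof.* Suppose that $w\ne w'$ are both near $v$. If one of them has $\sigma\ge\sigma_v$, then $|\mu_w-\mu_{w'}|\le6R(\sigma_w+\sigma_{w'})$, contradicting separation. Otherwise $B_w$ and $B_{w'}$ lie in $B_v^+$. Then (3) gives $2(1-\theta^2)\le kG(B_v^+)\le1+2\theta$, which is false. So at most one vertex is near $v$.

Let $A$ be $\mathbb R^n$, a halfspace, or the complement of some $B_z$. Using (3) at most twice,
$$P_v(A)\le\theta^2+kF(A\cap B_v)\le2\theta+kG(A\cap B_v)\le3\theta+\sum_{w\text{ near }v}P_w(A).$$
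Taking $A=\mathbb R^n$ shows that a near vertex exists. The other choices give the two estimates, and Lemma 5 gives the last claim. ∎

### 4.3. Proof of Theorem 7(c)

We use the following known comparison, which is the case of one summand in [18, Corollary 1.3].

**Lemma 9.** *Let $X$ be logconcave in $\mathbb R^d$ with mean zero and identity covariance, and let $Y$ be standard normal. For every convex 1-Lipschitz function $g$ and every integer $1\le j\le d$,*
$$\mathsf E\,g(X)\le\mathsf E\,g\big(C\sqrt{1+\ln(ed/j)}\;Y\big)+C\sqrt j .$$

When $n\ge\ln^2k$, one can use instead the earlier comparison of Eldan and Lehec [8], together with Letwin's third-moment bound [12].

Take $\|\cdot\|=\|\cdot\|_*$. This is a maximum over fewer than $2k^2$ directions, which span a subspace of dimension $d\le\min\{n,2k\}$. Project $P_z$ onto this subspace and normalize its mean and covariance. Then $\|x-\mu_z\|_*/\sigma_z$ becomes a convex 1-Lipschitz function $g$ with $\mathsf E\,g(Y)\le C\sqrt{\ln k}$.

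If $d\ge\ln k$, apply Lemma 9 with $j=\lceil\ln k\rceil$. Otherwise use $\mathsf E\,g(X)\le\sqrt d$. In both cases
$$\mathsf E_{P_z}\|x-\mu_z\|_*\le C\psi(n,k)\,\sigma_z .$$
By Borell's lemma [3], a seminorm of a logconcave vector exceeds $t$ times its mean with probability at most $Ce^{-ct}$. So $P_z(B_z)\ge1-\theta^2$ for every $z$.

By (10), all but $2\theta k$ vertices on the $F$-side have $f_v\le\theta$, and Lemma 8 applies to them. Their near vertices are distinct, by Lemma 5 and separation. Step 3 of the estimator assigns all of $B_w$ to $w$. So the probability of misclassification is at most $2\theta+4\theta\le\eta$. ∎

### 4.4. Proof of Theorem 7(b)

If $\ln k\le n$, use $\|\cdot\|_*$ again. Lemma 4(b) gives
$$1-P_z(B_z)\le2k^2e^{1-R}\le\theta^2/(2k).$$
By (10), Lemma 8 applies to every $v$ on the $F$-side.

If $n<\ln k$, use the Euclidean norm. Applying Lemma 4(b) to each coordinate gives $1-P_z(B_z)\le ne^{1-R/\sqrt n}\le\theta^2$. The next lemma bounds each of the two sums in $f_v$ by $Ce^{-R/8}\le\theta/2$. So Lemma 8 again applies to every $v$, which completes the proof. ∎

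**Lemma 10.** *Let $B$ be a Euclidean ball of radius $\rho$, and let $R\ge20n$. Let $P_w$ be $R$-separated logconcave distributions whose means lie at distances $r_w\ge\max\{2\rho,R\sigma_w\}$ from the center of $B$. Then $\sum_wP_w(B)\le Ce^{-R/8}$.*

*Proof.* Project onto the line through $\mu_w$ and the center of $B$. The marginal of $P_w$ has standard deviation $s\le\sigma_w$. By Lemma 4(c),
$$P_w(B)\le\frac{2\rho}s\,e^{4-r_w/(2s)}\le C\frac\rho{r_w}\,e^{-r_w/(4\sigma_w)} .$$
For integers $i,j\ge1$, consider the $w$ with
$$2^i\rho\le r_w<2^{i+1}\rho\quad\text{and}\quad j\le r_w/(R\sigma_w)<j+1.$$
The open balls of radius $R\sigma_w$ about their means are disjoint. They have radius more than $2^i\rho/(j+1)$ and lie in a ball of radius $2^{i+2}\rho$. So there are at most $(4(j+1))^n\le8^{jn}\le e^{jR/8}$ of them. Hence
$$\sum_wP_w(B)\le C\sum_{i,j\ge1}2^{-i}e^{jR/8}e^{-jR/4}\le Ce^{-R/8}.\qquad∎$$

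## 5. Concluding remarks

For equal weights and $n\ge k$, no method can recover all the components of a logconcave mixture at separation below $(1-o(1))\ln k$, and this value is attained when computation is unrestricted. It is therefore the limit of any improvement to the separation in [10].

The lower bounds apply to any class that contains the equally weighted mixtures. The upper bounds use equal weights to compare the masses of components in two mixtures, and we have not determined the thresholds for general weights. We also do not know the leading constant for recovering most components, and we have not optimized the power of $k$ in the sample size. Finally, the estimator is not efficient. The statistical query bounds of [7] suggest that, in high dimension, polynomial time cannot be expected at these separations.
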